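# How Fast Can a Granger Causality Graph Change and Still Be Recovered? An Exact Limit for Randomly Rewiring Gaussian Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of time-varying Granger causality graphs assume that the graph changes slowly. We determine how slowly it must change in a Gaussian VAR(p) network whose links are born at Poisson times between uniformly chosen nodes, with random signs and bounded lifetimes. The dimension d, the mean degree and the record length tend to infinity, in that order. For all but countably many rewiring speeds, a scalar variational formula bounds the F1 score of every estimator. If the record begins with a short period of slower rewiring, a forward selection algorithm attains the bound in O(d² log d) operations. When all links have equal energy, the optimal score then drops from 1 to 0 exactly where the information needed to name a node's new parents, per observation, reaches half its Granger causality. With equal lifetimes as well, a kernel reweighted group Lasso whose window spans w lifetimes has recall at most about w/log v near this speed, where log v is the Granger causality.

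*Keywords:* Time-varying Granger causality; Feature selection; Phase transition; Spatial coupling

## 1. Introduction

A Granger causality graph [1] records which series of a multivariate system help to predict which others. In finance and neuroscience its links appear and disappear while the system is observed, and each instant supplies one observation. A link must therefore be identified during its own lifetime, among many candidates and against the interference of the other links.

Gao and Yang [2] estimate such graphs by a kernel reweighted group Lasso. They give a consistency theorem under smoothness, minimum signal and irrepresentability conditions. Their Table 2 contains an observation that this theory does not cover. When each break replaces a small share of the edges, their method beats a group Lasso that is told the true break dates. This suggests that the relevant time scale is the lifetime of a link, and that overlapping lifetimes carry information.

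Three questions follow. How fast can the links turn over before recovery becomes impossible? Which links remain recoverable when their strengths differ? Can the limit be reached without searching over all parent sets?

We answer them for a random rewiring model, in the limit where the dimension, then the mean degree, then the record length grow. The main contributions are as follows.

- We bound the F1 score of every estimator by an explicit formula, for all but countably many speeds. A link's shape affects its recoverability only through its energy.
- We attain the formula in nearly quadratic time, provided the record starts with a calm period of two maximal lifetimes. The algorithm knows neither the birth times nor the coefficient paths. For equal energies this gives Geweke's measure of Granger causality [3] an operational meaning: half of it is the largest rewiring rate, in nats per observation, that can be tracked.
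- We bound the recall of the kernel reweighted group Lasso in terms of its window length, for all weights and penalties. For equal energies and lifetimes, any fixed window falls short of the limit when the Granger causality is large.

Section 2 reviews earlier work. Section 3 gives the model, the algorithm, the theorem and its proof. Section 4 treats two cases and the comparison with the group Lasso. Section 5 concludes.

## 2. Related work

Kernel weighted sparse regression for time-varying autoregressions goes back to Song et al. [4]. Later work gives rates and selection consistency under smooth variation [2,5,6] or separated breaks [7]. These sufficient conditions do not locate the speed at which recovery fails.

Sharp limits are known for static regression with independent Gaussian designs. Jin et al. [8] obtain them through an analogy with the multiple access channel, and Reeves et al. [9] prove an all-or-nothing transition. For k equal coefficients with k small relative to d, about 2k log d/log(1+SNR) observations are needed. The Lasso needs about 2k log d for exact recovery [10], and low-degree bounds suggest that this gap is computational [11]. Algorithms for changing supports have been developed in dynamic compressed sensing [12].

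Such gaps can be removed by designing spatially coupled codes or measurements [13–15]. The closest result is that of Truhachev and Schlegel [16]. They show that coded streams of equal power, sent with regular known offsets, approach channel capacity under successive cancellation.

We borrow the idea of a decoding wave started from a seed from [13–16], and the potential argument of Lemma 3(c) is in the style of [14,17]. Our selection rule is related to simultaneous matching pursuit [18] and to thresholded successive decoding [19]. Lemma 1 uses the walk counting method for sparse random matrices [20].

The present problem differs from these in three respects.

- Nothing is designed. The coupling comes from the random turnover of links, whose timing and shapes are unknown.
- The regressors are generated by the unknown network itself, which contains feedback cycles.
- Links have unequal strengths, and we prove a matching converse for partial recovery.

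## 3. Proposed method

### 3.1. Time-varying Granger causality graph

#### 3.1.1. The rewiring network

There are d nodes, and the network evolves in a continuous time u. Fix λ>0, a degree scale s and an integer horizon T. For each ordered pair (j,i), links from j to i are born at the points of an independent Poisson process on [−1,T] with rate λs/d.

A link e has a source $J_e$, a birth time $b_e$, a lag $k_e\in\{1,\dots,p\}$ and a random function $\varphi_e$, its *pulse*. Lags and pulses are drawn independently from fixed laws. The coefficient of the link is

$$a_e(u)=s^{-1/2}\varphi_e(u-b_e).$$

A pulse φ vanishes outside (0,L) and is nonzero almost everywhere inside, where L∈(0,1] is its random lifetime. We write e→i if e points to i.

#### 3.1.2. The observations

Fix τ>0 and κ≥1. Put τ(u)=κτ for u≤2 and τ(u)=τ for u>2. The observation times $u_1<\dots<u_n$ are the points of [0,T] with $s\log d\int_0^{u_t}\tau(u)\,du=t$. Thus a unit of time holds τs log d observations, except in the *calm period* [0,2], where rewiring is κ times slower. For fixed s and T, n is of order log d.

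We observe one trajectory of the time-varying VAR(p) model

$$Y_i(t)=\sum_{e\to i}a_e(u_t)\,Y_{J_e}(t-k_e)+\epsilon_i(t),\qquad 1\le t\le n. \tag{1}$$

The innovations are independent N(0,1) variables, independent of the network, and Y(t)=0 for t≤0. The edge set E(t) of the Granger causality graph consists of the pairs (j,i), j≠i, that carry a link alive at $u_t$.

### 3.2. Structural learning of the graph

#### 3.2.1. Problem statement

As in [2], an estimator is judged by its average F1 score,

$$F1=\frac1n\sum_{t=1}^n\frac{2|\hat E(t)\cap E(t)|}{|\hat E(t)|+|E(t)|},$$

with 0/0=0. We seek the largest possible expected score.

#### 3.2.2. Residual weighted forward selection

Split {1,…,n} into consecutive blocks B with lengths between ⌊√n⌋ and 2⌊√n⌋. A *candidate* is a pair (j,k), with regressor $X_{jk}(t)=Y_j(t-k)$.

Given a node i and a set U of candidates, regress $Y_i$ on U by least squares in each block separately. Let $z_B$ be the residual in block B, rescaled to squared norm |B|. Define

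$$Q(j,k\mid U)=\sum_B\frac{\langle z_B,X_{jk,B}\rangle^2}{\max(\|X_{jk,B}\|^2,|B|)}. \tag{2}$$

The rescaling gives most weight to the times at which most of the interference has already been removed.

**Algorithm 1.** Input: the data, a margin η>0 and a cap K=⌈2λs(T+1)⌉. For each node i:

1. Set U=∅.
2. While |U|<K and $\max_{j,k}Q(j,k\mid U)>2(1+\eta)\log d$, add a maximizer to U.
3. Put (j,i), j≠i, in $\hat E(t)$ if some (j,k)∈U has a least squares coefficient larger than 1/K in absolute value in the block containing t.

The cost is O(Kpnd²+K³nd), which is O(d² log d) for fixed s and T.

#### 3.2.3. Optimality of the algorithm

**A1.** Pulses have finitely many discontinuities and satisfy |φ|≤A for a constant A. The pulses φ and −φ have the same law.

**A2.** $\rho:=\lambda\,\mathbb E\int\varphi^2<1$.

Put v=1/(1−ρ), g=vφ² and W=∫g. We call W the *energy* of the pulse. Note that λ𝔼W=v−1. For c>0 define

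$$\Phi_c(x)=\log x+\frac1x+\lambda\,\mathbb E\min\Big(c,\frac Wx\Big),\qquad x\ge1. \tag{3}$$

**A3.** $\Phi_{2/\tau}$ has a unique minimizer x*.

**A4.** κ≥v.

A1 allows both smooth and abrupt changes, and A2 is the stability condition. A3 excludes at most countably many τ, by Lemma 3. The calm period required by A4 occupies a vanishing share of a long record. Define

$$F^*=\frac{2\,\mathbb E[L;\,W>2x^*/\tau]}{\mathbb EL+\mathbb E[L;\,W>2x^*/\tau]}. \tag{4}$$

**Theorem 1.** *Assume A1–A3.*

*(a) For every κ≥1, every estimator satisfies*

$$\limsup_{T\to\infty}\,\limsup_{s\to\infty}\,\limsup_{d\to\infty}\ \mathbb E\,F1\le F^*,$$

*even if it knows the law of the model.*

*(b) If A4 also holds, Algorithm 1 satisfies*

$$\liminf_{\eta\to0}\,\liminf_{T\to\infty}\,\liminf_{s\to\infty}\,\liminf_{d\to\infty}\ \mathbb E\,F1\ge F^*.$$

In the proofs T is fixed until the last step. The symbol $o_d(\cdot)$ refers to convergence in probability as d→∞ with s fixed. The symbol $o_s(\cdot)$ refers to convergence in probability in the *double limit*, d→∞ followed by s→∞. Integrals over u are over [0,T] unless otherwise indicated.

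### 3.3. Three lemmas

Write (1) as $Y=\mathbf AY+\epsilon$, where **A** is a nilpotent nd×nd matrix. Let $m_0=\lceil10\log d/\log(1/\rho)\rceil$.

**Lemma 1.** *There is $s_0\ge2A^2$ such that the following holds for $s\ge s_0$ and large d. For $m\le m_0$, every row of $\mathbf A^m$ has expected squared norm at most $2\rho^m$. Moreover, with probability tending to one,*

$$\Big\|(I-\mathbf A)^{-1}-\sum_{m<m_0}\mathbf A^m\Big\|_{op}\le2d^{-3}.$$

**Proof.** The squared norm of a row is a sum over pairs of backward walks of m links with a common start and a common end. By sign symmetry, only pairs that use every link an even number of times contribute to the expectation.

Suppose a pair uses E distinct links and V distinct nodes. Put ν=E−V+1 and μ=2m−2E. Its *shape* is the pair with nodes and links relabelled in order of first appearance.

Fix the lags, which determine the times at which coefficients are evaluated. For any times u and u′, Cauchy–Schwarz gives

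$$\lambda\,\mathbb E\int|\varphi(u-b)\varphi(u'-b)|\,db\le\rho.$$

Each further use of a link contributes a factor at most A/√s. By the multivariate Mecke formula for Poisson processes, one shape therefore contributes at most

$$d^{V-1}d^{-E}\rho^E(A/\sqrt s)^{\mu}=d^{-\nu}\rho^mq^{\mu},\qquad q=A/\sqrt{\rho s}.$$

To count shapes, let $m_j$ be the number of distinct links by which the walks leave node j. Only the common end can have $m_j=0$, so $\sum_j(m_j-1)_+\le\nu$. Hence at most 2ν links, and at most 4ν+μ steps, leave nodes with $m_j\ge2$. A shape is determined by:

- the ν steps at which a new link reaches a visited node, together with those nodes;
- the at most ν steps at which a new link leaves a node that was left before;
- the choice, among at most ν+1 old links, at each step where there is such a choice.

So there are at most $(3m)^{7\nu}(\nu+1)^\mu$ shapes. If ν=0, the two walks are the same simple path, which contributes at most $\rho^m$. If ν≥1 and s is large, then $((\nu+1)q)^\mu\le e^{4\nu qm_0}\le d^{\nu/2}$. These shapes contribute at most

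$$\rho^m\sum_{\nu\ge1}2m(3m)^{7\nu}d^{-\nu/2}=o(\rho^m).$$

This proves the first claim. By Markov's inequality for Frobenius norms, $\|\mathbf A^{m_0}\|\le d^{-4}$ and $\|\sum_{m<m_0}\mathbf A^m\|\le d$ with probability tending to one. The remainder equals $(I-\mathbf A^{m_0})^{-1}\mathbf A^{m_0}\sum_{m<m_0}\mathbf A^m$, which gives the second claim. □

From now on $s\ge s_0$. Since ‖ε‖≤d with probability tending to one, the remainder changes every norm below by o(1), and we omit it.

Fix a node i and measure distances in the undirected graph of all links. By standard local convergence [21], the network can be coupled with a marked Poisson tree rooted at i so that each ball of fixed radius agrees with probability tending to one. Every node of the tree has Poisson numbers of new incoming and outgoing links, each with mean λs(T+1).

On the tree, freeze the coefficients at time u and let $Y^u$ be the stationary solution of (1). Each ancestor reaches a node j by one path. Hence $Y_j^u$ is white noise, with variance

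$$v_j(u)=1+\sum_{e\to j}a_e(u)^2v_{J_e}(u).$$

Apply the Poisson mean and variance formulas to the finite depth truncations of this recursion. For the root and its ancestors they give

$$\mathbb Ev_j(u)=v,\qquad \operatorname{Var}v_j(u)\le2A^2v^2/s. \tag{5}$$

For e→i put $g_e(u)=v\varphi_e(u-b_e)^2$ and $\delta_e=\int|v_{J_e}-v|$. For a set H of links into i define

$$R_H(t)=\epsilon_i(t)+\sum_{e\in H}a_e(u_t)X_{J_ek_e}(t),$$

$$D_H=1+\sum_{e\in H}a_e^2v_{J_e},\qquad \bar D_H=1+\frac1s\sum_{e\in H}g_e.$$

By (5),

$$\sum_{e\to i}\delta_e=o_s(s),\qquad \max_H\int|D_H-\bar D_H|=o_s(1). \tag{6}$$

We also use a law of large numbers. If H consists of the links whose $(b_e,\varphi_e)$ lies in a fixed set, then $\bar D_H(u)$ has variance O(1/s), so it converges to its mean in L¹[0,T].

**Lemma 2.** *Fix s, and regard quantities indexed by blocks or observations as step functions of u.*

*(a) For j, j′ in a ball of fixed radius about i and 0≤k,k′≤p, the block averages of $Y_j(t-k)Y_{j'}(t-k')$ differ from $\operatorname{Cov}(Y^u_j(-k),Y^u_{j'}(-k'))$ by $o_d(1)$ in L¹[0,T].*

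*(b) For every δ>0 there are a radius r and vectors $R_H^\circ$, $Y_j^\circ$ with the following properties. Given a network in which the ball of radius r is a tree, $R_H^\circ$ has independent centred Gaussian entries with variances $\sigma_H^2(t)\ge1$, and is independent of the family $(Y_j^\circ)$. For large d, with probability at least 1−δ, all H and all j outside the ball satisfy*

$$\|R_H-R_H^\circ\|\le\delta\sqrt n,\qquad\|Y_j-Y_j^\circ\|\le\delta\sqrt n,\qquad\int|\sigma_H^2-D_H|\le\delta.$$

**Proof.** Let $Y^{[\ell]}=\sum_{m\le\ell}\mathbf A^m\epsilon$ and $\mathbf T_\ell=\sum_{\ell<m<m_0}\mathbf A^m$. Let $\epsilon^{(j)}$ be ε with all nodes other than j set to zero. Put

$$\alpha_j(\ell)=\|(\mathbf T_\ell\epsilon)_j\|+\|\mathbf T_\ell\epsilon^{(j)}\|.$$

Lemma 1 and the exchangeability of nodes give $\mathbb E\alpha_j(\ell)^2\le C\rho^\ell n$.

Let $\mathcal B_r$ be the ball of radius r about i. Its size has a second moment bounded in d. By exchangeability and the symmetry of distance, for any ξ>0,

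$$\mathbb P\big(\max_{j\in\mathcal B_r}\alpha_j(\ell)>\xi\sqrt n\big)\le\mathbb E\big[|\mathcal B_r|;\ \alpha_i(\ell)>\xi\sqrt n\big]\le C_r\rho^{\ell/2}/\xi. \tag{7}$$

(a) The series $Y_j^{[\ell]}$ are finite moving averages. Their coefficients are built from finitely many bounded functions with finitely many discontinuities. Their block moments have variance O(1/|B|), and their means converge boundedly for almost every u. This proves the claim for the truncated series. Now let ℓ→∞, using (7) in the network and $\int v_j<\infty$ in the tree.

(b) Define $R_H^\circ$ as $R_H$ with Y replaced by $Y^{[\ell]}$. For large ℓ, the first and third bounds follow as in (a). This vector involves only the innovations of nodes in $\mathcal B_{\ell+1}$. In a tree each innovation enters at one time only, so the entries are independent.

Let $Y_j^\circ$ be the part of $Y_j$ driven by innovations of nodes outside $\mathcal B_{\ell+1}$. If j lies outside the ball of radius r=ℓ+1+ℓ′, then

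$$\|Y_j-Y_j^\circ\|\le\sum_{j'\in\mathcal B_{\ell+1}}\alpha_{j'}(\ell').$$

Choose ℓ′ large and apply (7). □

The last lemma concerns the function (3) alone. Its integrals over u are over the real line.

**Lemma 3.** *Let x be the largest minimizer of $\Phi_c$. Call a pulse strong if W>cx and weak otherwise.*

*(a) We have x=1+λ𝔼[W; weak] and ℙ(W=cx)=0. For all y≥1,*

$$\log y+1/y+\lambda\,\mathbb E[\min(c,W/y);\ \text{weak}]\ge\log x+1. \tag{8}$$

*(b) The minimizer is unique for all but countably many c. Under A3, $\mathbb E[L;\text{strong}]\to\mathbb E[L;W>2x^*/\tau]$ as c→2/τ.*

*(c) For strong pulses set $\beta_0(\varphi)=0$, and define recursively*

$$V_m(u)=x+\lambda\,\mathbb E\Big[\int_{\beta_m(\varphi)}^\infty g(u-b)\,db;\ \text{strong}\Big],$$

$$\beta_{m+1}(\varphi)=\sup\Big(\{0\}\cup\Big\{b:\int\frac{g(u-b)}{V_m(u)}\,du>c\Big\}\Big)\in[0,\infty].$$

*Then each $V_m$ is nondecreasing, and $V_m(u)\downarrow x$ for every u.*

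**Proof.** Taking the minimum over sets S of pulses,

$$\Phi_c(y)=\min_S\Big\{\log y+\frac{1+\lambda\mathbb E[W;S^c]}{y}+\lambda c\,\mathbb P(S)\Big\}. \tag{9}$$

(a) At y=x the minimum is attained both by S={W>cx} and by S={W≥cx}. For fixed S, the expression in braces has the unique minimizer y=1+λ𝔼[W;Sᶜ]. This gives the two identities, for any minimizer x, and also

$$\Phi_c(x)=\log x+1+\lambda c\,\mathbb P(\text{strong}).$$

For (8), use $\Phi_c(y)\ge\Phi_c(x)$ and bound min(c,W/y) by c on strong pulses.

(b) By (9), $\min\Phi_c$ is concave in c, and each minimizer x supplies the supergradient λℙ(W>cx). At a point of differentiability these probabilities agree, so the minimizers agree by (a). All minimizers lie in [1,v]. Under A3 they therefore converge to x* as c→2/τ, and W has no atom at 2x*/τ.

(c) Each $V_m$ is nondecreasing because $\int_\beta^\infty g(u-b)\,db=\int_{-\infty}^{u-\beta}g$. By induction, $\beta_m$ increases and $V_m$ decreases with m. Call the limits β and V, and let S be the set of strong pulses with β<∞.

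The function V is Lipschitz and equals x on (−∞,0]. It satisfies

$$V'(u)=\lambda\mathbb E[g(u-\beta);S],\qquad y:=V(\infty)=x+\lambda\mathbb E[W;S].$$

For a pulse in S and b>β, we have $\int g(u-b)/V_m(u)\,du\le c$ for every m. Let m→∞ and then b↓β. This gives

$$\log\frac yx=\int\frac{V'}V=\lambda\,\mathbb E\Big[\int\frac{g(u-\beta)}{V(u)}\,du;\ S\Big]\le\lambda c\,\mathbb P(S).$$

Use the strong pulses outside S as the set in (9):

$$\Phi_c(y)\le\log y+1+\lambda c\,(\mathbb P(\text{strong})-\mathbb P(S))\le\Phi_c(x).$$

So y is a minimizer with y≥x. Hence y=x and V≡x. □

### 3.4. Proof of Theorem 1(b)

Fix i. For a set H of links into i, let $U_H$ consist of the *true candidates* $(J_e,k_e)$ with e→i and e∉H. For fixed s the number of sets H is bounded in probability, so Steps 1 and 2 hold for all H simultaneously.

**Step 1: candidates near i.** In the frozen process, the regressors in $U_H$ have variances at least 1 and are independent of each other and of $R_H$. By Lemma 2(a), the block regression coefficients converge in measure to $a_e(u)$, and the residual variances converge in measure to $D_H$. Each term of (2) is at most |B|. So, for j in a ball of fixed radius,

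$$\frac{Q(j,k\mid U_H)}{\log d}=s\int\tau(u)\frac{\Gamma(u)^2}{D_H(u)v_j(u)}\,du+o_d(1), \tag{10}$$

where Γ(u) is the frozen covariance of $R_H(t)$ and $Y_j(t-k)$.

Suppose j=i, or the tree path from i to j starts with an outgoing link. Any common innovation then reaches $Y_j(t-k)$ with a longer delay than it reaches $R_H(t)$, so Γ=0. Also Γ=0 if the path starts with an incoming link outside H. If the path starts with e∈H, there are three cases.

- If $j=J_e$, then $\Gamma=a_ev_{J_e}$ for $k=k_e$, and Γ=0 for the other lags.
- If the path continues along a link f into $J_e$, Cauchy–Schwarz gives $\Gamma^2/v_j\le a_e^2a_f^2v_{J_f}\le A^4s^{-2}v_{J_f}$.
- If it continues along a link out of $J_e$, then Γ=0 unless j descends from $J_e$. In that case $|\Gamma|\le|a_e|(A/\sqrt s)v_{J_e}$, so $\Gamma^2/v_j\le A^4s^{-2}v_{J_e}^2$.

By (5), $\sum_f\int(v_{J_f}-v)^2$ has mean O(s), and $\sum_e\int(v_{J_e}-v)^2$ has mean O(1). Hence the integral term in (10) is $O_P(s^{-1/2})$, uniformly over all false candidates in the tree. For the true candidate of e∈H, that term is at least $\int\tau(u)g_e/D_H-\kappa\tau A^2\delta_e$.

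**Step 2: candidates far from i.** Apply Lemma 2(b) and put $\zeta=R_H^\circ/\sigma_H$, which is a standard Gaussian vector. Then $\|z-\zeta\|/\sqrt n$ is arbitrarily small in probability when δ is small and d is large. Indeed, outside blocks of small total length, the regression residual is close to $R_H$ and its variance is close to $\sigma_H^2$. On the remaining blocks, both z and ζ have small total squared norm.

Write $\bar x=x/\max(\|x\|,|B|^{1/2})$. This map is $|B|^{-1/2}$-Lipschitz, and $\|z_B\|=|B|^{1/2}$. For j outside the ball, therefore,

$$\sqrt{Q(j,k\mid U_H)}\le\Big(\sum_B\langle\zeta_B,\bar X^\circ_{jk,B}\rangle^2\Big)^{1/2}+\|z-\zeta\|+\|Y_j-Y_j^\circ\|,$$

where $X^\circ_{jk}(t)=Y_j^\circ(t-k)$.

By independence, the sum is stochastically dominated by a χ² variable with O(√n)=o(log d) degrees of freedom. It exceeds (2+η)log d with probability at most $d^{-1-\eta/2+o(1)}$. Take a union bound over the dp candidates and choose δ small, depending on s. With probability arbitrarily close to one, no far candidate passes the threshold. The bound of Step 1 does not depend on the radius that this choice requires.

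**Step 3: the final state.** In the double limit, node i has fewer than K links with probability tending to one. By Steps 1 and 2, the algorithm selects only true candidates and stops because of the threshold. From now on H is the set of links it leaves unselected. With probability tending to one, every e∈H satisfies

$$\int\tau(u)\frac{g_e(u)}{D_H(u)}\,du\le2+3\eta+\kappa\tau A^2\delta_e. \tag{11}$$

By (6), only $o_s(s)$ links have $\delta_e$ above any fixed positive constant. So H contains only $o_s(s)$ links from any family on which the left side of (11) is uniformly at least $2+4\eta-o_s(1)$.

**Step 4: the wave.** Apply Lemma 3 with c=(2+6η)/τ. Choose M with

$$V_M(2)\le x\,\frac{2+6\eta}{2+4\eta}.$$

Let P(h) be the statement that H contains $o_s(s)$ strong links born in [0,h].

A link born in [0,1] lives inside the calm period. We have $D_H\le v$ up to an $o_s(1)$ error in L¹. By A4, a strong such link has left side at least $\tau W-o_s(1)\ge2+6\eta-o_s(1)$ in (11). This proves P(1).

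Assume P(h), where h≥1 and h+M+2≤T. We show by induction on m≤M that H contains $o_s(s)$ strong links with

$$0\le b_e<h+\min(\beta_m(\varphi_e),\,M+2-m). \tag{12}$$

The case m=0 is P(h). Assume the claim for m. Apart from $o_s(s)$ links, every member of H alive in [h,h+M+2−m] is weak or is born no earlier than $h+\beta_m(\varphi_e)$. By (6), Lemma 3(a) and the law of large numbers,

$$D_H(u)\le V_m(u-h)\quad\text{on }[h,\,h+M+2-m], \tag{13}$$

up to an $o_s(1)$ error in L¹.

A strong link with $h\le b_e<h+\min(\beta_{m+1}(\varphi_e),M+1-m)$ lives in this interval. Since $V_m$ is nondecreasing, the definition of $\beta_{m+1}$ gives $\int g_e(u)/V_m(u-h)\,du>c$. Step 3 now proves the claim for m+1.

For m=M, (13) bounds $D_H$ by $V_M(2)$ on [h,h+2]. A strong link born in [h,h+1] has $\tau W/V_M(2)>2+4\eta$. This proves P(h+1). By induction, P(T−M−1) holds, and M does not depend on T.

**Step 5: the score.** The fitted coefficients converge in measure to $a_e$, and the cutoff 1/K is $o(s^{-1/2})$. Each selected link is therefore reported during its life and at no other time, up to a set of times whose expected length tends to zero. On the exceptional event, the algorithm reports at most K=O(s) edges into i.

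Averaged over t, the expected number of false edges is thus o(ds). The expected number of missed strong edges is at most (o(1)+O(1/T))ds.

Uniformly in t, the numbers of all edges and of strong edges, divided by ds, converge in mean to λ𝔼L and λ𝔼[L; strong]. Let T→∞ and then η→0, and apply Lemma 3(b). □

### 3.5. Proof of Theorem 1(a)

Fix c<2/τ, and define x and weak pulses as in Lemma 3. Let Ω be the set of weak links into i born in [2,T−1].

Reveal the whole network except the sources of the links in Ω. For each e∈Ω, reveal also a list of N=⌊d/log d⌋ nodes. It holds $J_e$ at a uniform position and independent uniform nodes elsewhere. Given this information, the true positions are independent and uniform.

Only the equation of node i depends on these positions. Let ψ be the standard Gaussian density on ℝⁿ. The posterior weight of a choice of positions, with nodes $(j_e)$, is

$$\psi\Big(R_\Omega-\sum_{e\in\Omega}a_eX_{j_ek_e}\Big),$$

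and $R_\Omega$ is observable. For H⊂Ω, let $Z_H$ be the total weight of the choices that are wrong exactly on H. Put $Z=\sum_HZ_H$ and

$$I(H)=\frac{s\tau}2\int\log D_H,\qquad \bar I=\frac{s\tau}2\int\Big(\log\bar D_\Omega+\frac{D_\Omega}{\bar D_\Omega}-1\Big).$$

Both integrands vanish in the calm period.

**Step 1: an upper bound for $Z_H$.** Apply Lemma 2(b). Since N=o(d), with probability tending to one no wrong list entry lies in the ball.

A term of $Z_H$ equals ψ(w), where $w=R_H-\sum_{e\in H}a_eX_{j_ek_e}$. Let w° be the same expression in $R_H^\circ$ and $Y^\circ$. Then $\|w-w^\circ\|\le\delta_1\sqrt n$, where $\delta_1=(|\Omega|+1)\delta$. For any C>0, separating the cases ‖w‖≤C√n and ‖w‖>C√n gives

$$\psi(w)\le e^{\delta_1(C+\delta_1)n}\psi(w^\circ)+(2\pi)^{-n/2}e^{-C^2n/2}.$$

Given the network and the lists, let $q_H$ be the density of $R_H^\circ$. The average of ψ(w°) over the wrong choices is a random probability density, independent of $R_H^\circ$, evaluated at $R_H^\circ$. Its ratio to $q_H(R_H^\circ)$ therefore has mean one. By Markov's inequality, the ratio is at most $d^\delta$ with probability tending to one. Also,

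$$-\log q_H(R_H^\circ)=\frac n2\log(2\pi e)+\frac12\sum_t\log\sigma_H^2(t)+o_d(n).$$

Take C large and then δ small. We obtain

$$\log Z_H\le-\frac n2\log(2\pi e)+(|H|-I(H)+o_d(1))\log d. \tag{14}$$

**Step 2: a lower bound for Z.** Let $\bar q$ be the density of independent $N(0,\bar D_\Omega(u_t))$ variables. It depends only on the revealed information.

Consider the model in which $R_\Omega$ is replaced, in the equation of node i, by independent noise with density $\bar q$. The likelihood ratio of the actual model to this one is $N^{-|\Omega|}Z/\bar q(R_\Omega)$. Under the actual model, this ratio is below $d^{-\delta}$ with probability at most $d^{-\delta}$. Evaluating $\bar q(R_\Omega)$ by Lemma 2(b) gives

$$\log Z\ge-\frac n2\log(2\pi e)+(|\Omega|-\bar I-o_d(1))\log d. \tag{15}$$

**Step 3: comparing the exponents.** Fix u∈[3,T−1] and put $y=\bar D_H(u)$. Let $W_e$ be the energy of e. Since $1=1/y+s^{-1}\sum_{e\in H}g_e(u)/y$,

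$$\log y+1+\frac cs\sum_{e\in\Omega\setminus H}\frac{g_e(u)}{W_e}\ \ge\ \log y+\frac1y+\frac1s\sum_{e\in\Omega}g_e(u)\min\Big(\frac1y,\frac c{W_e}\Big).$$

For each fixed y, the last term converges in mean to λ𝔼[min(W/y,c); weak], at a rate independent of u. It is Lipschitz in 1/y∈[0,1], so the convergence is uniform in y. By (8), the right side is at least log x+1, up to an error that does not depend on H and is $o_s(1)$ in L¹.

Integrate, using $\int g_e/W_e=1$. Uniformly in H,

$$\int_3^{T-1}(\log x-\log\bar D_H)\le\frac cs|\Omega\setminus H|+o_s(1).$$

On [3,T−1], $\bar D_\Omega$ converges to x in L¹. The two remaining unit intervals contribute at most $2\log v+o_s(1)$ to $\int\log\bar D_\Omega$. Together with (6), this gives, uniformly in H,

$$\bar I-I(H)\le\frac{\tau c}2|\Omega\setminus H|+\tau s\log v+o_s(s). \tag{16}$$

Set

$$h_0=\Big\lceil\frac{s(\tau\log v+1)}{1-\tau c/2}\Big\rceil,$$

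which does not depend on T. By (14)–(16), with probability tending to one in the double limit, $Z_H/Z\le d^{-2}$ whenever $|\Omega\setminus H|\ge h_0$. For large d, the true positions on each set G⊂Ω of size $h_0$ then have posterior probability

$$\sum_{H\subset\Omega\setminus G}Z_H/Z\le1/d.$$

**Step 4: short lists miss the weak links.** Let 𝓛 be any set of at most n log d nodes chosen from the data. With probability tending to one, no node occurs more than log d times in a revealed list. There are then at most $2^{|\Omega|}(n\log^2d)^{h_0}$ ways to choose G and positions on G whose nodes all lie in 𝓛.

Among these choices, those with posterior probability at most 1/d have total posterior mass $o_d(1)$. Hence the probability that 𝓛 contains the sources of $h_0$ links of Ω tends to zero in the double limit.

Only O(s) links into i are born outside [2,T−1], in expectation. So the expected number of weak links into i with source in 𝓛 is at most Cs+o(s). The constant C depends neither on T nor on the rule that chooses 𝓛.

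**Step 5: the score.** Call node i *crowded* at t if $\hat E(t)$ has more than log d edges into i. Let $K_i$ be the number of links into i. Crowded nodes contribute at most

$$|\hat E(t)|/\sqrt{\log d}+\sum_iK_i\mathbf 1\{K_i>\sqrt{\log d}\}$$

true positives, which changes the score by $o_d(1)$. Let TP(t) count the other true positives. The score at t is at most $2TP(t)/(TP(t)+|E(t)|)+o_d(1)$.

The parents reported for i at its uncrowded times form a set 𝓛 as in Step 4. Each link is alive for a fraction O(1/T) of the observations. Weak links therefore contribute O(ds/T)+o(ds) to the expected time average of TP(t). The rest is at most the number of strong edges.

The limiting expected score is thus at most 2𝔼[L; strong]/(𝔼L+𝔼[L; strong]). Let c↑2/τ and apply Lemma 3(b). □

## 4. Two cases and a comparison

### 4.1. Case 1: Equal energies

**Corollary 1.** *Assume A1, A2 and A4, and let W be constant. In the limit of Theorem 1, Algorithm 1 has expected score tending to 1 if*

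$$\frac\lambda\tau<\frac12\log v.$$

*If the inequality is reversed, every estimator has expected score tending to 0.*

**Proof.** By Lemma 3(a), a minimizer is either x=1, with all pulses strong, or x=v, with all pulses weak. The corresponding values in (9) are 1+2λ/τ and 1+log v. Apply Theorem 1. □

After the calm period, a node gains λ/(τ log d) links per observation, and naming each source takes log d nats. So λ/τ is the rate at which the graph produces information about that node's parents. In the frozen process the node is white noise with variance close to v, and its innovation has variance 1. So log v is Geweke's measure [3] of Granger causality from the rest of the network to the node.

If also L≡1, a node has about k=λs parents. At the threshold a link lives for 2k log d/log v observations. This is the information-theoretic sample size of the static problem [8], reached here in a running time whose exponent does not depend on k.

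### 4.2. Case 2: Uniform coefficients

The simulations of [2] draw coefficients uniformly from a symmetric interval. Take pulses that are constant on (0,1), with such a height. By (9), Theorem 1 gives

$$F^*=\frac{2(1-\theta^*)}{2-\theta^*},\qquad\theta^*=\mathop{\rm argmin}_{0\le\theta\le1}\Big\{\log\big(1+(v-1)\theta^3\big)+\frac{2\lambda}\tau(1-\theta)\Big\}.$$

Here θ* is the fraction of links, the weakest ones, that cannot be recovered.

### 4.3. Comparison with the kernel reweighted group Lasso

For node i at time t, the estimator of [2] minimizes

$$\sum_{t'}\omega_{t'}\Big(Y_i(t')-\sum_jX_j(t')\gamma_j\Big)^2+\Lambda\sum_j\|\gamma_j\|_2,$$

where $X_j=(X_{j1},\dots,X_{jp})$. It reports the nonzero groups. The theory of [2] assumes a kernel of bounded support.

**Proposition 1.** *Assume A1 and A2, and fix w>0. Suppose that, for each t, the weights are nonnegative and vanish outside a deterministic window of ⌊wτs log d⌋ consecutive observations containing t. The weights and Λ>0 may otherwise depend on the data. In the limit of Theorem 1, the expected average recall is at most wτ/(2λ𝔼L).*

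**Proof.** Windows that meet the calm period concern a fraction O(1/T) of the times, so we ignore them. Fix a small ξ>0 and a large s. We first show that, with probability tending to one, every unit vector h supported after the calm period satisfies

$$\max_j|\langle X_{j1},h\rangle|\ge(1-3\xi)\sqrt{2v\log d}. \tag{17}$$

Take ℓ=⌈(log log d)²⌉. Call j *regular* if its ball of radius 2ℓ is a tree with at most $d^\xi$ nodes, and if $\|(\mathbf T_\ell\epsilon)_j\|^2$ has mean at most 1/log d given the network. These balls have expected size $d^{o(1)}$. With Lemma 1, this shows that all but $o_d(d)$ nodes are regular. By Gaussian concentration, $\|Y_j-Y_j^{[\ell]}\|=O(1)$ simultaneously for all regular j.

For regular j, the entries of $Y_j^{[\ell]}$ are independent given the network. On the tree, the variance of an entry at a time beyond pℓ has mean v−o(1) and variance O(1/s), by the recursion behind (5). The neighbourhoods of two given nodes are independent up to total variation $d^{-1+o(1)}$. By Chebyshev's inequality and a union bound, at every such time at most ξ²d nodes have variance below (1−ξ)v.

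For a given h, Markov's inequality now yields d/2 regular nodes whose truncated inner product with h has variance at least (1−ξ)²v. Among them choose $\lfloor d^{1-\xi}/2\rfloor$ nodes at mutual distance greater than 2ℓ. Their inner products are independent. The probability that all of them lie below $(1-\xi)\sqrt{2(1-2\xi)v\log d}$ is at most $\exp(-d^{\xi-o(1)})$.

A 1/d-net of the unit sphere has exp(O(log²d)) points, and ‖Y‖≤d with probability tending to one. A union bound over the net proves (17).

Let y be the weighted residual of the group Lasso, multiplied by 2/Λ. It is supported in the window. The optimality conditions give $\|X_j^\top y\|\le1$ for every j, with equality for reported groups. By (17),

$$\|y\|^2\le\frac1{2(1-3\xi)^2v\log d}.$$

By (6), all but $o_s(s)$ links into i have $\delta_e\le\xi vw$. By Lemma 2(a), the Gram matrix of the lagged series of their sources, over the window, has norm at most (1+2ξ)v·wτs log d. Summing $\|X_j^\top y\|^2$ over these sources shows that at most (1+O(ξ))wτs/2 of them are reported. Divide by the mean in-degree λs𝔼L and let ξ→0. □

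Take L≡1, W constant and w<log v, and assume A4. Throughout the range 2λ/log v<τ<2λ/w, Algorithm 1 recovers almost the whole graph, while the group Lasso misses a positive fraction of it for every kernel on that window and every penalty. At the lower end of the range, the bound on its recall is w/log v.

## 5. Conclusion and future work

For randomly rewiring Gaussian autoregressions with an initial calm period, we have found the optimal limiting F1 score and attained it in nearly quadratic time. The mechanism is the overlap of lifetimes. Removing an identified link lowers the noise during the early life of its successors, which can then be identified in turn. This is consistent with the advantage reported in [2] when few edges change at a time, although our results are asymptotic and do not predict those finite sample scores.

The proofs use uniformly chosen sources, random signs, one lag per link and independent Gaussian innovations of unit variance. They also let the dimension grow before the degree. Hubs, common factors and finite sample bounds remain to be treated. The converse holds without a calm period, but we have proved attainment only with one. Whether a polynomial time algorithm, with exponent independent of the degree, can reach F* without it is open.
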